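\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\facloc}{\textsc{FacLoc}}
\newcommand{\pmedian}{$p$\textsc{Median}}
\newcommand{\pcenter}{$p$\textsc{Center}}

\begin{document}
\title{Las Vegas Clustering in the $k$-machine Model:\\ A Lower Bound for Every Constant Factor with Light-Weight Output}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Facility location, $p$-median and $p$-center on the metric of an $n$-vertex graph can be approximated within constant factors in $\tilde O(n/k)$ rounds of the $k$-machine model. The matching lower bound requires each open facility to list its clients. Bandyapadhyay, Inamdar, Pai and Pemmaraju asked whether $\tilde O(n/k^2)$ rounds suffice once this requirement is dropped.

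We show that the answer is negative for Las Vegas algorithms. For an absolute constant $c$ and $(\alpha\log n)^c\le k\le n^{2/3}$, every Las Vegas $\alpha$-approximation algorithm for any of the three problems needs $\tilde\Omega(n/(k^{3/2}\alpha^c))$ rounds, even if it only outputs the open facilities. The same holds for approximate single-source distances. The bound remains true if any two machines can test arbitrarily long strings for equality in one round. It therefore also covers Monte Carlo algorithms that err only through collisions of the fingerprints implementing these tests, a class in which connectivity takes $\tilde O(n/k^2)$ rounds. The question for general Monte Carlo algorithms remains open.

Our main technical contribution is a way to analyze polynomially many machines with shared inputs without merging them into a few parties.
\end{abstract}

\section{Introduction}

When a graph is spread over $k$ machines, each machine holds $n/k$ vertices, while the network has about $k^2$ links. One may therefore hope for algorithms that take about $n/k^2$ rounds. Pandurangan, Robinson and Scquizzato \cite{PRS} achieved this quadratic speedup for connectivity and minimum spanning trees.

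For clustering, Bandyapadhyay et al.~\cite{BIPP} gave constant-factor approximations in $\tilde O(n/k)$ rounds and proved them optimal.\footnote{$\tilde O$ and $\tilde\Omega$ hide factors polylogarithmic in $n$.} Their lower bound counts the bits that a facility must receive in order to name its clients, so it does not show that good clusters are hard to \emph{find}. Their main open question is whether a light-weight output permits a quadratic speedup, or whether a stronger lower bound holds. We prove such a lower bound, for every constant factor, for algorithms whose answers are always correct, even when they are given ideal fingerprints.

\subsection{Problem Definitions}

The input is an undirected graph with polynomially bounded positive edge weights and shortest-path metric $\dist$. In \facloc, each vertex $v$ has an opening cost $f_v$, and we seek a set $F$ of open vertices minimizing $\sum_{v\in F}f_v+\sum_v\dist(v,F)$. In \pmedian\ and \pcenter\ we open exactly $p$ vertices and minimize $\sum_v\dist(v,F)$ and $\max_v\dist(v,F)$, respectively. In $\alpha$-approximate SSSP, a source $o$ is given and each vertex $v$ needs a number between $\dist(o,v)$ and $\alpha\,\dist(o,v)$.

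\subsection{The $k$-machine Model and Input-Output Specification}

In the model of Klauck et al.~\cite{KNPR}, every vertex is hosted by one of $k$ machines, chosen independently and uniformly. A machine knows the edges at its vertices. We also let it know the whole partition and use public coins. In each round it may send $O(\log n)$ bits to each other machine. Local computation is unrestricted.

For clustering we only ask each machine to say which of its own vertices are open. This is less than the light-weight output proposed in \cite{BIPP}. For SSSP each machine gives the estimates of its own vertices.

We strengthen the model with \emph{equality tests}. In each round, the two ends of each link may each choose a string of any length, and both learn whether the strings are equal.

\begin{Definition}
A \emph{$T$-round Las Vegas algorithm with equality tests} has two properties. For every graph, partition and coin sequence, if all machines write an output then the output is correct. For every graph, with probability at least $1/2$, all machines write an output within $T$ rounds.
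\end{Definition}

This includes deterministic algorithms and ordinary Las Vegas algorithms of expected time $T/2$. Replacing each test by an $O(\log n)$-bit fingerprint gives a standard Monte Carlo algorithm with the same number of rounds.

Random sampling and linear sketches \cite{AGM} may be used freely, provided the answer is checked. For example, connectivity has an $\tilde O(n/k^2)$-round algorithm of this kind, up to an additive polylogarithmic term. Run the algorithm of \cite{PRS}, and have each sampled edge confirmed by its endpoint inside the component that sampled it. Vertices with the same component name are then certainly connected. Finally, each pair of machines lists the edges between them, each writes down the names at its own endpoints, and they compare the two lists. Edges inside a machine are checked locally.

\subsection{Our Results}

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ such that the following holds for all sufficiently large $n$, all $\alpha\ge2$ and all $k$ with $(\alpha\log n)^c\le k\le n^{2/3}$. Every Las Vegas algorithm with equality tests that computes an $\alpha$-approximation for \facloc, \pmedian, \pcenter\ or SSSP takes
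\[
\Omega\!\left(\frac{n}{k^{3/2}\,\alpha^{c}\log^2 n}\right)
\]
rounds.
\end{theorem}

For $k=n^{\Omega(1)}$ and constant $\alpha$, this exceeds $n/k^2$ by a factor $\tilde\Omega(\sqrt k)$. A polynomial gap remains for $\alpha=k^\delta$ with a small constant $\delta>0$. The clustering algorithms of \cite{BIPP} are Monte Carlo, but they are built on a deterministic SSSP routine \cite{BKKL}. The theorem shows that no routine in our class can replace it and give a quadratic speedup.

\paragraph{Techniques.}
Vertices in our graphs carry hidden positions on a cycle. Each vertex has about $d$ edges to nearby positions, where $d$ is a little below $\sqrt k$, and the machines must exclude shortcuts across the cycle. They have enough bandwidth to collect all positions. The difficulty is to bring the positions of its two ends to each edge.

Merging machines into a few parties destroys this difficulty. A party that sees several neighbors of a vertex can compare their positions and notice a long shortcut by itself. We therefore keep $d$ separate groups on one side of the graph. We write the behavior of each machine on the other side as a short sum of products of $d$ matrices, one matrix per group. The quantity to be estimated then becomes a sum of products of $d$ \emph{transfer matrices}, whose norms can be bounded one at a time. Each norm has two bounds, one that grows and one that decays with a parameter we call the height. A weighted geometric mean of the two eliminates the height.

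\subsection{Related Work}

Inamdar, Pai and Pemmaraju \cite{IPP} extend the $\tilde O(n/k)$ algorithms to outliers and raise the relaxed-output question again. Lower bounds of $\tilde\Omega(n/k^2)$ are known for connectivity \cite{KNPR} and maximal independent set \cite{KPRR}. They come from two-party reductions. Splitting the machines into two halves cannot give more for large constant factors, because the algorithms of \cite{BIPP} use $\tilde O(n)$ bits when $k=2$. Woodruff and Zhang \cite{WZ} prove stronger multiparty bounds when the edges are partitioned. Here both endpoints know each edge. We know of no earlier bound beyond $\tilde\Omega(n/k^2)$ that holds for arbitrary constant factors with light-weight output.

We borrow several ideas. The instance resembles the gap $\ell_\infty$ problem \cite{BJKS}. Placing negative weight on inputs that are never accepted follows the number-on-forehead disjointness bound of Rao and Yehudayoff \cite{RY}, which builds on Sherstov \cite{She}. Removing a party by Cauchy--Schwarz goes back to Babai, Nisan and Szegedy \cite{BNS}. Lemma~\ref{lem:train} starts from the canonical form of a matrix product state, or tensor train \cite{Vid,Ose}. Expanding into scalar products instead would lose a factor linear in the number of parties in the exponent; see \cite{DKW} for such rank bounds. Lemma~\ref{lem:random} is a trace-moment estimate in the spirit of the bounds for quantum random access codes in \cite{BRW}. In two-party communication, equality tests are known to be weaker than general randomness \cite{CLV}.

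\section{Lower Bound Graphs}

Let $q$ be an integer larger than a sufficiently large absolute constant. Throughout, $n$ is large, $k\le n^{2/3}$, and
\begin{equation}\label{eq:param}
d=\left\lfloor\frac{\sqrt k}{q^{45}\log n}\right\rfloor\ge1,\qquad
\lambda=q^{-4},\qquad \epsilon=q^{-6},\qquad \beta=q^{-9}.
\end{equation}
Constants in $O(\cdot)$ and $\Omega(\cdot)$ do not depend on $q$.

The $n$ vertices consist of a \emph{left} set $U$ and a \emph{right} set $V$, each of size $n_0=\lfloor n/3\rfloor$, \emph{hubs} $o_0,\dots,o_{q-1}$, and spare vertices. An \emph{instance} assigns labels $x\in\Z_q^U$ and $y\in\Z_q^V$. It also gives each right vertex $d$ \emph{slots}, each pointing to a left vertex. A machine knows the labels of its vertices and all slots that belong to or point to its vertices. Hosts of hubs also know all labels.

A slot from $v$ to $u$ is \emph{near} if $x_u-y_v\in\{0,1\}$. It is a \emph{shortcut for} $y_v$ if $x_u=0$ and $y_v\in\{1,\dots,q-2\}$. An instance is \emph{clean} if every slot is near. It is \emph{collapsed} if each of $1,\dots,q-2$ has a shortcut.

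In a \emph{random instance} the labels are independent and uniform, and each slot independently takes a uniformly random near value. (With probability $o(1)$ some slot has no near value; fill it arbitrarily.) A protocol \emph{accepts} if all machines accept.

\begin{theorem}\label{thm:comm}
Under the assumptions above, suppose a $T$-round protocol with equality tests never accepts a collapsed instance and accepts a random instance with probability at least $2/5$. Then $T=\Omega(nd/(k^2q^6\log n))$.
\end{theorem}

We prove this in Section~\ref{sec:proof}. First we derive the main result from it.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $\alpha$ is an integer. Let $s=1000\alpha$ and $q=C\alpha^3$, where $C\ge10^6$ is a large integer constant. For large $c$, condition \eqref{eq:param} holds.

Build a unit-weight graph $G$ as follows. Join the hubs in a cycle, join each left and right vertex to the hub of its label, add an edge for each slot, and join the spare vertices to $o_0$. Each machine can construct its own part. Give $o_a$ the label $a$ and the spare vertices the label $0$.

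In a collapsed instance every hub is within distance $3$ of $o_0$, and every vertex is within distance $4$. In a clean instance an edge changes the label by at most one. So with probability $1-o(1)$ a random instance is clean and has the following property:
\begin{quote}
$(*)$ every vertex of $G$ has at least $n/10$ left or right vertices at distance at least $q/4$.
\end{quote}
In any instance, $s$ evenly spaced hubs cover $G$ within distance $4q/s$. We will use
\begin{equation}\label{eq:gap}
\alpha\,(6\alpha s+4q/s)<q/40.
\end{equation}

\emph{SSSP.} Take source $o_0$ and accept if the estimate for $o_{\lfloor q/2\rfloor}$ exceeds $3\alpha$.

\emph{\facloc.} Give $o_0$ cost $1$ and every other vertex cost $6\alpha n$. Accept if a vertex other than $o_0$ is open. In a collapsed instance the optimum is at most $5n$, so this cannot happen. Under $(*)$, opening only $o_0$ costs at least $nq/40$, while opening $s$ hubs costs at most $n(6\alpha s+4q/s)$. By \eqref{eq:gap} we accept.

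\emph{\pmedian\ and \pcenter.} Remove $s$ spare vertices from $G$ and call them decoys. Join them pairwise by edges of weight $\Delta$, and to $o_0$ by edges of weight $n^2$. Here $\Delta=5\alpha n$ for \pmedian\ and $\Delta=5\alpha$ for \pcenter. Let $p=s+1$, and accept if some decoy is closed.

In a collapsed instance, opening the decoys and $o_0$ costs at most $4n$ and $4$, respectively. A closed decoy costs at least $\Delta$, so we do not accept. Under $(*)$, opening all decoys leaves one center for $G$, at cost at least $nq/40$ and $q/4$, respectively. Opening one decoy and $s$ hubs costs at most $s\Delta+4nq/s$ and $\max\{\Delta,4q/s\}$. By \eqref{eq:gap} we accept.

In each case we run the algorithm for $T$ rounds, spend one more round evaluating the condition, and reject if an output is missing. Theorem~\ref{thm:comm} gives $T+1=\Omega(n/(k^{3/2}q^{51}\log^2n))$.
\end{proof}

\section{Technical Preliminaries}

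Expectations over finite sets are uniform unless stated otherwise. For a real matrix $\Gamma$, let $\|\Gamma\|$ be its operator norm and $|\Gamma|=(\Gamma^{\mathsf T}\Gamma)^{1/2}$. The polar decomposition and Cauchy--Schwarz give, for a matrix-valued function $\Gamma$ and a complex function $f$,
\begin{equation}\label{eq:cs}
\|\E f\Gamma\|^2\le\big\|\E\,|f|\,|\Gamma|\big\|\cdot\big\|\E\,|f|\,|\Gamma^{\mathsf T}|\big\|.
\end{equation}
We also use Finner's inequality \cite{Fin}: if $f_1,f_2,\dots$ are nonnegative functions of independent variables, and each variable is read by at most two of them, then $\E\prod_jf_j\le\prod_j(\E f_j^2)^{1/2}$.

\subsection{Protocols as Signed Sums}

\begin{Lemma}\label{lem:expand}
Fix the partition and the coins of a $T$-round protocol with equality tests. Its acceptance indicator can be written as
\[
P=\sum_{\tau}\pm\,\E_\phi\prod_{j=1}^kg_j(I_j;\tau_j,\phi).
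\]
Here $I_j$ is the input of machine $j$ and $|g_j|\le1$. The sum is over a set of tuples $\tau=(\tau_1,\dots,\tau_k)$ in which each $\tau_j$ takes at most $e^r$ values, where $r=O(Tk\log n)$. The variable $\phi$ has one independent finite component per link, and $g_j$ reads only the components on links at $j$.
\end{Lemma}
\begin{proof}
A transcript lists all messages and test results. It occurs and is accepting exactly when every machine, given its own part of the transcript, sends the listed messages and accepts, and all listed test results are right. For each link and round take an independent random sign function $\varphi$ on strings, and substitute
\[
\mathbf 1[z=z']=\E\,\varphi(z)\varphi(z'),\qquad \mathbf 1[z\ne z']=1-\E\,\varphi(z)\varphi(z').
\]
Expand the product. Let $\tau_j$ record the transcript on the links at $j$ and the term chosen for each test on these links.
\end{proof}

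\subsection{Products of Matrices}

\begin{Definition}
A \emph{factor of height} $H\ge1$ is a real matrix-valued function $\gamma$ on a finite set such that
\[
\|\gamma(M)\|\le H\ \text{ for all }M,\qquad
\big\|\E|\gamma|\big\|\cdot\big\|\E|\gamma^{\mathsf T}|\big\|\le H^{-2}.
\]
A \emph{train} is a $1\times1$ product $\gamma_1(M_1)\cdots\gamma_d(M_d)$ of factors, whose heights may differ.
\end{Definition}

Thus a factor may take large values only if it is correspondingly small on average.

\begin{Lemma}\label{lem:train}
Let $g:\Omega_1\times\dots\times\Omega_d\to[-1,1]$ have a domain of size at most $D$, and let $K\ge\log_2D$ be a positive integer. Then $g$ is within $dD2^{-K}$, pointwise, of a linear combination of at most $(K+1)^{2d}$ trains. The coefficients lie in $[0,3^d]$, and all matrices have at most $D$ rows and columns.
\end{Lemma}
\begin{proof}
On this domain $\|\cdot\|_\infty\le\sqrt D\|\cdot\|_2$, so we may assume $\|g\|_2>2^{-K}$. For $0\le i\le d$ take a singular value decomposition
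\[
g=L_i(M_1,\dots,M_i)\,\Sigma_i\,R_i(M_{i+1},\dots,M_d).
\]
Here $L_i$ is a row and $R_i$ a column of orthonormal functions, and $\Sigma_i$ is diagonal with entries in $(0,1]$. Take $L_0=R_d=1$, so that $\Sigma_0=\Sigma_d=\|g\|_2$.

For fixed $M_i$, the entries of $L_i$ are linear combinations of restrictions of $g$, and hence of entries of $L_{i-1}$. Thus $L_i=L_{i-1}A_i(M_i)$ for a matrix $A_i(M_i)$, and comparing decompositions gives $\Sigma_{i-1}R_{i-1}=A_i\Sigma_iR_i$. Taking Gram matrices in these two identities, we obtain
\begin{equation}\label{eq:canon}
\E A_i^{\mathsf T}A_i=I,\qquad \E A_i\Sigma_i^2A_i^{\mathsf T}=\Sigma_{i-1}^2 .
\end{equation}
Also $g=\|g\|_2A_1\cdots A_d$.

Let $\Pi_i$ project onto the coordinates where $\Sigma_i$ exceeds $2^{-K}$. Insert $\Pi_1,\dots,\Pi_{d-1}$ into the product in this order. The $i$th insertion subtracts $A_1\Pi_1\cdots A_i(I-\Pi_i)\Sigma_iR_i$, whose $L^2$ norm is at most $\sqrt D2^{-K}$ by the first identity of \eqref{eq:canon}. This accounts for the error.

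Split the remaining coordinates of each $\Sigma_i$ into $K$ classes, according to dyadic intervals $(\rho/2,\rho]$, and expand the product over classes. Consider one term, with scales $\rho_0,\dots,\rho_d$ and blocks $B_i$ of $A_i$. Note that $\rho_0=\rho_d$. By \eqref{eq:canon},
\[
\|\E B_i^{\mathsf T}B_i\|\le1,\qquad\|\E B_iB_i^{\mathsf T}\|\le4\rho_{i-1}^2/\rho_i^2 .
\]
Put $C_i=\sqrt{\rho_i/(2\rho_{i-1})}\,B_i$. The scales telescope, so $B_1\cdots B_d=2^{d/2}C_1\cdots C_d$. Each $C=C_i$ satisfies
\[
\|\E C^{\mathsf T}C\|\cdot\|\E CC^{\mathsf T}\|\le1,\qquad \|C(M)\|\le\sqrt D\,2^{K/2}\le2^K .
\]

Finally, for each $M$ split the singular value decomposition of $C(M)$ as $\sum_{h=0}^KC^{(h)}(M)$. The part $C^{(0)}$ takes the singular values below $2$, and for $h\ge1$ the part $C^{(h)}$ takes those in $[2^h,2^{h+1})$. For $h\ge1$ we have $|C^{(h)}|\preceq2^{-h}C^{\mathsf T}C$. For $h=0$, Cauchy--Schwarz gives $\|\E|C^{(0)}|\|\le\|\E C^{\mathsf T}C\|^{1/2}$. The same holds for the transposes. Hence $C^{(h)}/2$ is a factor of height $2^h$. Expanding once more gives trains with coefficient $2^{3d/2}\|g\|_2\le3^d$.
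\end{proof}

\subsection{Functions That Do Not Know the Labels}

Let $U'$ be a set of $m$ left vertices. Let $\Gamma$ be a matrix-valued function of $M=(M_1,\dots,M_b)\in(U')^b$ with $\|\Gamma(M)\|\le1$. For $\xi\in\Z_q^b$, let $|\xi|$ be its number of nonzero coordinates, and put
\[
\Gamma_\xi=\E_M\Big[\Gamma(M)\prod_{v=1}^b\omega^{\xi_vx_{M_v}}\Big],\qquad\omega=e^{2\pi\mathrm i/q}.
\]
We call $\Gamma$ \emph{oblivious} to $x$ if $\|\Gamma_\xi\|\le e^{\epsilon b}\beta^{4|\xi|}$ for every $\xi$.

\begin{Lemma}\label{lem:random}
Suppose $\beta^8m\ge8b$ and the matrices have at most $D'$ rows. For fixed $\Gamma$ and uniform $x$, the probability that $\Gamma$ is not oblivious is at most $q^bD'e^{-\epsilon\beta^8m/8}$.
\end{Lemma}
\begin{proof}
Let $\ell=\lfloor\beta^8m/(8b)\rfloor$ and fix $\xi$ with $j=|\xi|\ge1$. Expand $\mathrm{Tr}(\Gamma_\xi\Gamma_\xi^*)^\ell$ using $2\ell$ independent copies of $M$. The trace of the resulting matrix product has absolute value at most $D'$. The roots of unity involve $2\ell j$ independent samples from $U'$, and their product averages to zero over $x$ if some vertex is sampled exactly once. Otherwise at least $\ell j$ samples repeat an earlier one, which has probability at most $4^{\ell j}(2\ell j/m)^{\ell j}\le\beta^{8\ell j}$.

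So $\E_x\|\Gamma_\xi\|^{2\ell}\le D'\beta^{8\ell j}$. By Markov's inequality, $\xi$ violates the condition with probability at most $D'e^{-2\ell\epsilon b}$. Sum over $\xi$.
\end{proof}

\begin{Lemma}\label{lem:weights}
Suppose also that $\|\E f\Gamma\|\le\eta$ for every complex $f$ with $|f|\le1$. Let $h_1,\dots,h_b:\Z_q\to[-q^2,q^2]$ have means $\bar h_1,\dots,\bar h_b$. Then
\[
\Big\|\E_M\,\Gamma(M)\prod_vh_v(x_{M_v})\Big\|\le\Lambda\,\eta^{3/4}\prod_v(|\bar h_v|+\epsilon),
\]
where $\Lambda=e^{\epsilon b}$ if $\Gamma$ is oblivious and $\Lambda=q^{8b}$ otherwise.
\end{Lemma}
\begin{proof}
If $\Gamma$ is oblivious, the two bounds on $\Gamma_\xi$ combine to give $\|\Gamma_\xi\|\le\eta^{3/4}e^{\epsilon b}\beta^{|\xi|}$. Expand each $h_v$ in characters. The absolute values of its nonconstant coefficients sum to at most $q^3$, and $\beta q^3=\epsilon$. In the other case the left side is at most $q^{2b}\min\{1,\eta\}\le q^{8b}\eta^{3/4}\epsilon^b$.
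\end{proof}

\section{Excluding Shortcuts Takes Many Rounds}\label{sec:proof}

We now prove Theorem~\ref{thm:comm}. With probability $1-o(1)$, every machine hosts between $n_0/(2k)$ and $2n_0/k$ vertices of each of $U$ and $V$. Fix such a partition and fix the coins, so that a random instance is accepted with probability at least $1/3$.

Among the machines that host no hub, choose $d$ disjoint \emph{groups} of $\lfloor k/(3d)\rfloor$ machines, and $k'=\lfloor k/3\rfloor$ further machines, called \emph{right machines}. Let $U_i$ be the set of left vertices hosted by group $i$, and let $U_0$ contain the other left vertices. For $i\ge1$ we have $n_0/(8d)\le|U_i|\le2n_0/(3d)$. Put
\[
b=\lfloor n/(100k)\rfloor,\qquad N_1=k'b=\Theta(n),\qquad N=dN_1 .
\]
Let $r$ be as in Lemma~\ref{lem:expand}. We assume
\begin{equation}\label{eq:assume}
kr\le\epsilon N
\end{equation}
and derive a contradiction. This proves the theorem.

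\subsection{Isolating the Free Slots}\label{sec:free}

We expose the random instance in stages. Each of the properties (P1)--(P4) below holds with probability $1-o(1)$ by Chernoff bounds. First expose $x$. Since $d^3\le n/(q^{135}\log^3n)$, we have:
\begin{itemize}
\item[(P1)] Every label has frequency $(1\pm\epsilon/(10d))/q$ in each of $U_0,\dots,U_d$.
\end{itemize}
Next expose the \emph{pattern}, which says for each slot which set $U_i$ it points into. Given (P1), a right vertex has exactly one slot into a given $U_i$, $i\ge1$, with probability at least $0.09$.
\begin{itemize}
\item[(P2)] For each group $i$, each right machine $j$ hosts at least $b$ right vertices with exactly one slot into $U_i$.
\end{itemize}
Let $V_{ij}$ consist of the first $b$ of them, and let $V_i=\bigcup_jV_{ij}$. The slots from $V_i$ into $U_i$ are called \emph{free}. There are $N$ free slots in all. Write $M_{ij}\in U_i^b$ for the values of those from $V_{ij}$, and let $M_i=(M_{ij})_j$ and $M=(M_i)_i$.

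Finally expose $y$ and all slots that are not free. The exposed part of a machine's input is its \emph{side input}.
\begin{itemize}
\item[(P3)] No label occurs on more than $1.1N_1/q$ vertices of any $V_i$.
\item[(P4)] Each right machine sees at most $2qnd/k$ slots.
\end{itemize}
Group $i$ sees only the part $M_i$ of $M$. Right machine $j$ sees only $M_{1j},\dots,M_{dj}$. The other machines see no part of $M$.

We need one independence property. Given $x$, the data of different right vertices (label and slots) are independent. By (P1), changing a vertex's label changes the likelihood of its pattern by a factor of at most $e^\epsilon$. Moreover, the side input of group $i$ contains no label or slot of a vertex in $V_i$. Therefore:
\begin{itemize}
\item[(I)] Given $x$, the pattern and the side input of group $i$, the labels on $V_i$ are independent, and each takes any given value with probability at most $e^\epsilon/q$.
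\end{itemize}

\subsection{Most Right Machines Are Oblivious}

Fix a right machine $j$ and a value of $\phi$. Consider every $\tau_j$, every possible designation of its free slots, and every side input satisfying (P4). Each choice makes $g_j$ a function on $U_1^b\times\dots\times U_d^b$. Decompose it by Lemma~\ref{lem:train}, with $D=n^{bd}$ and $K=n^2$.

Let $\mathcal L_{ij}(\phi)$ list the $i$th factors of all the resulting trains, with their heights. Add the zero factor so that the list is not empty. The list does not depend on the instance, and it reads $\phi$ only on links at $j$. By \eqref{eq:assume} its size is $\exp(O(qnd\log n/k))$.

Given $x$, call $j$ \emph{exceptional} for a pair $(\phi,\phi')$ if there are a group $i$ and factors $\gamma\in\mathcal L_{ij}(\phi)$, $\gamma'\in\mathcal L_{ij}(\phi')$, of heights $H,H'$, such that one of
\[
|\gamma|/H,\qquad|\gamma^{\mathsf T}|/H,\qquad(\gamma\otimes\gamma')/(HH')
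\]
is not oblivious to $x$. In the last function, both factors have the same argument. The pair is \emph{good} if at most $\beta k'$ right machines are exceptional, and \emph{bad} otherwise. When Lemma~\ref{lem:weights} is applied once per right machine for a good pair, the product of the constants $\Lambda$ is at most
\begin{equation}\label{eq:loss}
e^{\epsilon N_1}q^{8\beta N_1}\le e^{2\epsilon N_1}.
\end{equation}

Let $\phi^i$ be the part of $\phi$ on links that touch group $i$. Under the distribution $\mathcal D_i$, the copies $\phi,\phi'$ share $\phi^i$ and are independent elsewhere. Under $\mathcal D_0$ they are equal.

\begin{Lemma}\label{lem:good}
With probability $1-o(1)$ over $x$, a pair drawn from any of $\mathcal D_0,\dots,\mathcal D_d$ is bad with probability at most $e^{-2qN}$.
\end{Lemma}
\begin{proof}
Let $\mu=q^{12}nd\log n/k$. By \eqref{eq:param}, $\epsilon\beta^8|U_i|=\Omega(q^{-78}n/d)=\Omega(\mu\log n)$. Apply Lemma~\ref{lem:random} with $D'=D^2$ and take a union bound over the lists. For a fixed pair, $j$ is exceptional with probability at most $e^{-2\mu}$ over $x$.

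By Markov's inequality, for all but an $o(1)$ fraction of $x$, every $j$ is exceptional with probability at most $e^{-\mu}$ under every $\mathcal D_i$. Each link has two ends, so Finner's inequality shows that all machines of a given set $J$ are exceptional with probability at most $e^{-\mu|J|/2}$. The pair is therefore bad with probability at most $2^ke^{-\mu\beta k'/2}\le e^{-2qN}$.
\end{proof}

From now on $x$ satisfies (P1) and the conclusion of this lemma.

\subsection{Signed Weights}

For $S\subseteq\{1,\dots,q-2\}$ and $a,c\in\Z_q$, define
\[
w_S(a,c)=\tfrac q2\,\mathbf 1[a-c\in\{0,1\}]-\lambda q\,\mathbf 1[a=0,\ c\in S].
\]
Let $W_S(M)$ be the product of $w_S(x_u,y_v)$ over all free slots, where the slot goes from $v$ to $u$. Up to normalization, $W_\emptyset$ is the conditional density of $M$ in a random instance.

\begin{Lemma}\label{lem:identity}
$\sum_S(-1)^{|S|}\,\E_M[W_SP]=0$.
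\end{Lemma}
\begin{proof}
If a free slot is neither near nor a shortcut, every $W_S(M)$ is zero. Otherwise let $S(M)$ be the set of labels with a free shortcut. Then $W_S(M)$ has one common value for all $S\supseteq S(M)$ and is zero for other $S$. The alternating sum vanishes unless $S(M)=\{1,\dots,q-2\}$. In that case the instance is collapsed, so $P=0$.
\end{proof}

Until Section~\ref{sec:together}, fix a nonempty $S$ and write
\[
w=w_S,\qquad\sigma=\lambda|S|/q\ \ge\ q\epsilon,\qquad\kappa=1-0.9\sigma .
\]

\begin{Lemma}\label{lem:norm}
The matrix $Q(c,c')=\kappa^2q\,\mathbf 1[c=c']-\E_a\,w(a,c)w(a,c')$ satisfies $0\preceq Q\preceq qI$.
\end{Lemma}
\begin{proof}
Let $A=(w(a,c)/q)_{a,c}$. Then $Q=q(\kappa^2I-A^{\mathsf T}A)$, so it suffices to show $\|A\|\le\kappa$. The positive part of $A$ is a circulant that fixes the constants and has norm $\cos(\pi/q)\le1-4/q^2$ on their orthogonal complement. The negative part has norm $\theta=\lambda\sqrt{|S|}\le q^{-2}$, and its quadratic form at the constant unit vector is $-\sigma$. Splitting vectors into these two subspaces gives
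\[
\|A\|\le\left\|\begin{pmatrix}1-\sigma&\theta\\ \theta&1-3/q^2\end{pmatrix}\right\|\le\kappa .
\]
The last step holds because $0.1\sigma\,(3/q^2-0.9\sigma)\ge\sigma/q^3=\theta^2$.
\end{proof}

\subsection{Two Bounds on a Transfer Matrix}

Fix a group $i$, its side input, and $\tau_j$ for its machines. The product of their functions $g_j$ is a function $g^{(i)}(M_i)\in[-1,1]$ that reads $\phi$ only through $\phi^i$. In this subsection $y$ denotes only the labels on $V_i$. We write $u_v$ for the value of the free slot from $v\in V_i$ into $U_i$, and put $W^y(M_i)=\prod_{v\in V_i}w(x_{u_v},y_v)$.

A choice of $\gamma_j\in\mathcal L_{ij}(\phi)$ for each right machine $j$ defines a \emph{transfer matrix}
\[
X=\E_{M_i}\Big[g^{(i)}(M_i)\,W^y(M_i)\bigotimes_j\gamma_j(M_{ij})\Big].
\]
Its \emph{height} $H$ is the product of the heights $H_j$ of the $\gamma_j$. The first bound is useful when $H$ is large.

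\begin{Lemma}\label{lem:high}
If $(\phi,\phi)$ is good and (P3) holds, then $\|X\|\le H^{-1/2}e^{(1.1\sigma+3\epsilon)N_1}$.
\end{Lemma}
\begin{proof}
Apply \eqref{eq:cs} and $|g^{(i)}|\le1$. Both matrices on the right side are then tensor products over $j$. For each $j$ use Lemma~\ref{lem:weights} with
\[
\Gamma=|\gamma_j|/H_j,\qquad \eta=\big\|\E|\gamma_j|\big\|/H_j,\qquad h_v=|w(\cdot,y_v)|,
\]
and likewise for the transpose. Here $\bar h_v=1+\lambda\mathbf 1[y_v\in S]$. With \eqref{eq:loss} we obtain
\[
\|X\|\le e^{2\epsilon N_1}\prod_jH_j^{1/4}\Big(\big\|\E|\gamma_j|\big\|\,\big\|\E|\gamma_j^{\mathsf T}|\big\|\Big)^{3/8}\prod_{v\in V_i}\big(1+\lambda\mathbf 1[y_v\in S]+\epsilon\big).
\]
The first product is at most $H^{-1/2}$. The second is at most $e^{(1.1\sigma+\epsilon)N_1}$ by (P3).
\end{proof}

The second bound uses the fact that the group does not know $y$. Let $Z_i(y,\phi)$ be the maximum of $H^{-1/4}\|X\|$ over all choices of the $\gamma_j$. We first replace it by a quantity that depends only on $y$ and $\phi^i$.

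Call $\phi^i$ \emph{typical} if, conditioned on it, a pair from $\mathcal D_0$ and a pair from $\mathcal D_i$ are each bad with probability at most $e^{-qN}$. For typical $\phi^i$, let $\bar Z_i(y,\phi^i)$ be the largest $z$ with
\[
\Pr[Z_i(y,\phi)\ge z\mid\phi^i]\ge e^{-3N}.
\]
For other $\phi^i$, let $\bar Z_i=0$. By Lemma~\ref{lem:good} and Markov's inequality, for every $y$,
\begin{equation}\label{eq:quantile}
\Pr_\phi[Z_i>\bar Z_i]\le e^{-3N}+2e^{-qN}.
\end{equation}

\begin{Lemma}\label{lem:low}
For every $\phi^i$ and uniform $y$, we have $(\E_y\bar Z_i^2)^{1/2}\le e^{(-0.9\sigma+2\epsilon)N_1}$.
\end{Lemma}
\begin{proof}
Assume $\phi^i$ is typical. For each $y$, independently draw $\phi_y$ conditioned on $\phi^i$ and on $Z_i(y,\phi_y)\ge\bar Z_i(y,\phi^i)$. Each pair $(\phi_y,\phi_{y'})$, including those with $y=y'$, is bad with probability at most $e^{6N-qN}$. There are $q^{2N_1}$ pairs, so we can fix a choice in which all pairs are good. The function $g^{(i)}$ is the same for all $\phi_y$.

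For each $y$ choose factors $\gamma_{y,j}$ attaining $Z_i(y,\phi_y)$, with total height $H_y$, and unit vectors $z_y,z'_y$ attaining the norm. Then $\bar Z_i(y,\phi^i)\le\E_{M_i}[g^{(i)}W^yf_y]$, where
\[
f_y(M_i)=H_y^{-1/4}\Big\langle z_y,\ \bigotimes_j\gamma_{y,j}(M_{ij})\,z_y'\Big\rangle .
\]
Let $\psi\ge0$ satisfy $\E_y\psi(y)^2=1$. Cauchy--Schwarz over $M_i$ removes $g^{(i)}$:
\begin{equation}\label{eq:square}
\big(\E_y\,\psi\bar Z_i\big)^2\le\E_{M_i}\E_{y,y'}\big[\psi(y)\psi(y')\,f_yf_{y'}\,W^yW^{y'}\big].
\end{equation}

Put $h_{c,c'}(a)=w(a,c)w(a,c')+Q(c,c')$. This function of $a$ is bounded by $q^2$ and has mean $\kappa^2q\,\mathbf 1[c=c']$. For fixed $M_i$, the matrix $(W^yW^{y'})_{y,y'}$ is a tensor product over $v$ of positive semidefinite matrices of rank one. Adding $Q\succeq0$ to each of them can only increase the quadratic form. So in \eqref{eq:square} we may replace $W^yW^{y'}$ by $\prod_vh_{y_v,y_v'}(x_{u_v})$.

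Now fix $y,y'$. The expectation over $M_i$ of $f_yf_{y'}\prod_vh_{y_v,y'_v}(x_{u_v})$ has absolute value at most
\[
(H_yH_{y'})^{-1/4}\prod_j\Big\|\E_{M_{ij}}\,(\gamma_{y,j}\otimes\gamma_{y',j})(M_{ij})\prod_{v\in V_{ij}}h_{y_v,y_v'}(x_{u_v})\Big\|.
\]
For factors $\gamma,\gamma'$ of heights $H\ge H'$ we have $|\gamma\otimes\gamma'|\preceq H'\,|\gamma|\otimes I$, and similarly for the transposes. So \eqref{eq:cs} gives $\|\E f\,\gamma\otimes\gamma'\|\le H'/H\le1$ whenever $|f|\le1$. The case $H<H'$ is symmetric.

Lemma~\ref{lem:weights} therefore applies to $(\gamma\otimes\gamma')/(HH')$ with $\eta=1/(HH')$. It contributes $(HH')^{1/4}$, so the heights cancel. Using \eqref{eq:loss},
\[
\big(\E_y\,\psi\bar Z_i\big)^2\le e^{2\epsilon N_1}\,\E_{y,y'}\,\psi(y)\psi(y')\prod_{v\in V_i}\big(\kappa^2q\,\mathbf 1[y_v=y'_v]+\epsilon\big)\le e^{2\epsilon N_1}(\kappa^2+\epsilon)^{N_1}.
\]
The last step holds because each one-coordinate kernel has norm $\kappa^2+\epsilon$ on $L^2(\Z_q)$. Maximize over $\psi$ and use $\kappa^2+\epsilon\le e^{-1.8\sigma+2\epsilon}$.
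\end{proof}

\subsection{Putting It All Together}\label{sec:together}

\begin{proof}[Proof of Theorem~\ref{thm:comm}]
By \eqref{eq:assume}, the machines of one group have at most $e^{\epsilon N_1}$ joint values of their $\tau_j$. By (I), the conditional law of the labels on $V_i$ has density at most $e^{\epsilon N_1}$. Square the bound of Lemma~\ref{lem:low}, average over $\phi^i$, and apply Markov's inequality and a union bound. With probability $1-o(1)$, the actual labels satisfy
\begin{equation}\label{eq:typical}
\big(\E_\phi\,\bar Z_i^2\big)^{1/2}\le e^{(-0.9\sigma+O(\epsilon))N_1}
\end{equation}
simultaneously for all $i$, all $\tau$ and all nonempty $S$.

We can therefore fix everything except $M$ so that (P1)--(P4), the conclusion of Lemma~\ref{lem:good} and \eqref{eq:typical} hold, and the conditional acceptance probability is at least $1/4$. By (P1), the conditional density of $M$ is at most $e^{\epsilon N}W_\emptyset$. Hence
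\begin{equation}\label{eq:lower}
\E_M[W_\emptyset P]\ge\tfrac14e^{-\epsilon N}.
\end{equation}

Fix a nonempty $S$ and a tuple $\tau$, and let $Y(\phi)=\E_M[W_S\prod_jg_j]$. By (P1), $|Y|\le\E_M|W_S|\le2^N$. Replace the function of each right machine by its combination of trains. Each pointwise error is at most $2^{-n^2/2}$, and $N\le n^{4/3}$, so $Y$ changes by at most $e^{-N}$.

Expand the product of these combinations. The coefficients sum to $e^{O(dk'\log n)}\le e^{\epsilon N}$. Machines that see no free slot contribute a constant in $[-1,1]$. The variables $M_1,\dots,M_d$ are independent, and a product of trains satisfies
\[
\prod_j\big(\gamma_{1j}\cdots\gamma_{dj}\big)=\Big(\bigotimes_j\gamma_{1j}\Big)\cdots\Big(\bigotimes_j\gamma_{dj}\Big).
\]
So each term of the expansion is a product $X_1\cdots X_d$ of transfer matrices, one per group.

Suppose that $(\phi,\phi)$ is good and $Z_i\le\bar Z_i$ for all $i$. By Lemma~\ref{lem:good} and \eqref{eq:quantile}, the remaining values of $\phi$ contribute at most $e^{-N}$ to $\E_\phi|Y|$. If $X_i$ has height $H$, then $\|X_i\|\le H^{1/4}\bar Z_i$. Raise this bound to the power $2/3$ and the bound of Lemma~\ref{lem:high} to the power $1/3$. The powers of $H$ cancel, leaving
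\[
\|X_i\|\le\bar Z_i^{2/3}\,e^{(0.37\sigma+\epsilon)N_1}.
\]
A link touches at most two groups. So Jensen's inequality, Finner's inequality and \eqref{eq:typical} give
\[
\E_\phi\prod_i\bar Z_i^{2/3}\le\prod_i\big(\E_\phi\bar Z_i^2\big)^{1/3}\le e^{(-0.6\sigma+O(\epsilon))N}.
\]
Thus $\E_\phi|Y|\le e^{(-0.23\sigma+O(\epsilon))N}$.

There are at most $e^{kr}\le e^{\epsilon N}$ tuples $\tau$ and at most $2^q\le e^{\epsilon N}$ sets $S$, and $\sigma\ge q\epsilon$ for each nonempty $S$. Lemmas~\ref{lem:expand} and~\ref{lem:identity} now give
\[
\E_M[W_\emptyset P]\le\sum_{S\ne\emptyset}\big|\E_M[W_SP]\big|\le e^{-(0.23q-O(1))\epsilon N}.
\]
Since $q$ exceeds a sufficiently large absolute constant, this contradicts \eqref{eq:lower}. Hence $kr>\epsilon N$, which means $T=\Omega(nd/(k^2q^6\log n))$.
\end{proof}

\section{Conclusions}

For Las Vegas algorithms with equality tests, light-weight output does not give clustering the quadratic speedup that connectivity has. Choosing the facilities is already too expensive, for every constant approximation factor.

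Two questions remain. The first is to close the gap between $n/k^{3/2}$ and $n/k$. Our argument stops at $d\approx\sqrt k$ because the input of a right machine, of size about $nd/k$, must be much shorter than the $n/d$ labels of a group.

The second is to allow arbitrary errors with small probability. We have not proved a lower bound in that setting, so the question of \cite{BIPP} is still open for general Monte Carlo algorithms. The absence of errors is used in Lemma~\ref{lem:identity}, and we expect that removing it needs a different method. Informally, Grover search finds a shortcut among our slots with $O(\sqrt{nd})$ probes, and norm estimates of the kind used here usually do not distinguish classical from quantum protocols.

\begin{thebibliography}{99}
\bibitem{AGM} K.~J. Ahn, S.~Guha and A.~McGregor. Analyzing graph structure via linear measurements. SODA 2012.
\bibitem{BNS} L.~Babai, N.~Nisan and M.~Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. \emph{J. Comput. Syst. Sci.}, 1992.
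\bibitem{BIPP} S.~Bandyapadhyay, T.~Inamdar, S.~Pai and S.~V. Pemmaraju. Near-optimal clustering in the $k$-machine model. arXiv:1710.08381.
\bibitem{BJKS} Z.~Bar-Yossef, T.~S. Jayram, R.~Kumar and D.~Sivakumar. An information statistics approach to data stream and communication complexity. \emph{J. Comput. Syst. Sci.}, 2004.
\bibitem{BKKL} R.~Becker, A.~Karrenbauer, S.~Krinninger and C.~Lenzen. Near-optimal approximate shortest paths and transshipment in distributed and streaming models. DISC 2017.
\bibitem{BRW} A.~Ben-Aroya, O.~Regev and R.~de Wolf. A hypercontractive inequality for matrix-valued functions with applications to quantum computing and LDCs. FOCS 2008.
\bibitem{CLV} A.~Chattopadhyay, S.~Lovett and M.~Vinyals. Equality alone does not simulate randomness. CCC 2019.
\bibitem{DKW} J.~Draisma, E.~Kushilevitz and E.~Weinreb. Partition arguments in multiparty communication complexity. arXiv:0909.5684.
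\bibitem{Fin} H.~Finner. A generalization of H\"older's inequality and some probability inequalities. \emph{Ann. Probab.}, 1992.
\bibitem{IPP} T.~Inamdar, S.~Pai and S.~V. Pemmaraju. Large-scale distributed algorithms for facility location with outliers. arXiv:1811.06494.
\bibitem{KNPR} H.~Klauck, D.~Nanongkai, G.~Pandurangan and P.~Robinson. Distributed computation of large-scale graph problems. SODA 2015.
\bibitem{KPRR} C.~Konrad, S.~V. Pemmaraju, T.~Riaz and P.~Robinson. The complexity of symmetry breaking in massive graphs. arXiv:2105.01833.
\bibitem{Ose} I.~V. Oseledets. Tensor-train decomposition. \emph{SIAM J. Sci. Comput.}, 2011.
\bibitem{PRS} G.~Pandurangan, P.~Robinson and M.~Scquizzato. Fast distributed algorithms for connectivity and MST in large graphs. SPAA 2016; arXiv:1503.02353.
\bibitem{RY} A.~Rao and A.~Yehudayoff. Simplified lower bounds on the multiparty communication complexity of disjointness. CCC 2015.
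\bibitem{She} A.~A. Sherstov. The multiparty communication complexity of set disjointness. STOC 2012.
\bibitem{Vid} G.~Vidal. Efficient classical simulation of slightly entangled quantum computations. \emph{Phys. Rev. Lett.}, 2003.
\bibitem{WZ} D.~P. Woodruff and Q.~Zhang. When distributed computation is communication expensive. arXiv:1304.4636.
\end{thebibliography}
\end{document}
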